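# On the Existence of Globally Compatible Control Lyapunov Functions for Linear Systems among Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic program (QP) that combines a control Lyapunov function (CLF) with control barrier functions (CBFs) keeps the state safe, but may trap it at an undesirable equilibrium or on a limit cycle. Reis and Aguiar asked whether the CLF can be chosen so that no undesirable equilibrium is stable. We study this question for stabilizable linear plants of any dimension $n\ge2$ with unconstrained inputs. The obstacles are finitely many disjoint, strongly convex subsets of the state space, described by strict CBFs. With at least two inputs, we prove that one fixed CLF and a nominal feedback make the target almost globally asymptotically stable for every sufficiently large barrier gain. If the barriers are quadratic, the nominal feedback can be omitted, each obstacle carries exactly one saddle, and every trajectory converges to the target except for the saddles and one orbit entering each. The result for quadratic barriers also holds with one input and one obstacle. In contrast, for every controllable single-input plant, two ellipsoids can defeat all controllers. The CLF depends on the obstacles and is not convex in general.

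## 1 Introduction

A safety-critical controller must keep the state out of an unsafe set and bring it to a target. The CLF-CBF QP of [1] imposes the first requirement exactly and relaxes the second. In [2], this relaxation was found to create stable equilibria on the boundary of the safe set. In [3], a nominal feedback was added to eliminate the undesirable interior equilibria, but boundary equilibria remain.

Reis and Aguiar [4] proposed to treat the CLF as the design variable. They call a CLF *compatible* with a barrier when the target is the only stable equilibrium, and they ask whether such a CLF can be found. For linear or driftless full-rank plants with quadratic barriers, they search for one quadratic CLF per obstacle through a nonconvex program, and they move between these CLFs online. Two matters are left open. A compatible CLF is not shown to exist, and compatibility does not exclude other attractors.

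The global results that we know of concern more special settings. In [6,7], safety filters for linear plants around an ellipse are analysed in detail in the plane. In [7], a large barrier gain is shown to exclude planar limit cycles, and a limit cycle is exhibited in dimension three. In higher dimensions, [5] studies equilibria locally, [8] treats affine barriers, and [9] decides feasibility for one ellipsoid. In [11], a single certificate is built from a CLF and a CBF whose inequalities can be met together, but [10] shows that they cannot be met strictly on the whole safe set when there is a bounded obstacle. The navigation functions and related flows of [12–14] achieve almost global convergence when the velocity can be assigned freely. We know of no earlier guarantee of this kind for the QP with a general underactuated linear plant of dimension above two.

This paper makes the following contributions, for stabilizable linear plants and disjoint, strongly convex obstacles with strict CBFs.

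i) We construct global CLFs whose shape can be prescribed independently near each obstacle. This requires two or more inputs, or one input with all obstacles on one side of the target along the line of rest points (Theorem 1).

ii) Under the same condition, with quadratic barriers and a large barrier gain, one fixed CLF gives a closed loop with one saddle per obstacle and no other recurrence outside the target. This holds for the QP of [1] and for its variant in [3] (Theorem 2).

iii) With two or more inputs and a large barrier gain, a CLF and a nominal feedback give almost global convergence for general strongly convex barriers (Theorem 3).

iv) For every controllable single-input plant, two ellipsoids can make the target unreachable from outside an arbitrarily small neighbourhood (Theorem 4).

The proofs also allow matched nonlinearities. They do not use the stability criteria of [4,5].

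## 2 Preliminaries

### 2.1 Notation

Smooth means $C^\infty$, and $s_+=\max(s,0)$. The standard basis of $\mathbb R^m$ is $b_1,\dots,b_m$. The letters $c,C$ denote positive constants that do not depend on the state and may change from line to line. When a gain is chosen large, they do not depend on that gain.

### 2.2 Homotopies with Local Constraints

The next lemma will be used to untangle the obstacles. Its hypothesis (b) plays the role of the classical sections of configuration spaces, which add a point far away [16].

**Lemma 1.** Let $Y$ be a topological space with base point $o$, and let $Y_1,\dots,Y_J\subset Y$ contain $o$. Suppose that:

(a) $Y$ and all intersections of the $Y_j$ are path connected;

(b) for each $j$ there is a homotopy $\rho^j_\tau:Y\to Y$ fixing $o$, with $\rho^j_0=\mathrm{id}$, $\rho^j_1(Y)\subset Y_j$, and $\rho^j_\tau(Y_l)\subset Y_l$ for $l\ne j$.

Let $D$ be a finite simplicial complex with subcomplexes $D_1,\dots,D_J$. Suppose that every component of $D$, and of each intersection of the $D_j$, is contractible. Call a continuous map $s:D\to Y$ *allowed* if $s(D_j)\subset Y_j$ for all $j$. Then every allowed map is homotopic to the constant $o$ through allowed maps.

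**Proof.** We use induction on $J$, for all such data at once. The case $J=0$ is clear.

Let $P$ be the space of paths in $Y$ starting at $o$. For $j<J$, let $P_j$ consist of the paths in $Y_j$. Let $F\subset P$ consist of the paths ending in $Y_J$, and put $F_j=F\cap P_j$. The base point is the constant path.

The family $(F;F_1,\dots,F_{J-1})$ satisfies (b), by composing paths with $\rho^j_\tau$. To verify (a), let $Y'$ be $Y$ or an intersection of some $Y_j$ with $j<J$, and take an element of $F$ lying in $Y'$. Prolong it inside $Y'\cap Y_J$ until it is a loop. Then deform the loop into $Y'\cap Y_J$ by $\rho^J_\tau$, and shrink it along itself. Throughout, the path lies in $Y'$ and ends in $Y_J$.

Now let $s$ be allowed. The induction hypothesis gives a map $H_0:D\to P$ with $H_0(D_j)\subset P_j$ for $j<J$, whose endpoint map is $s$. Its restriction to $D_J$ takes values in $F$. The induction hypothesis for $F$ and the complexes $D_j\cap D_J$ deforms this restriction to the constant path.

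There is a retraction of $D\times[0,1]$ onto $(D\times\{0\})\cup(D_J\times[0,1])$ that maps $\Delta\times[0,1]$ into itself for every simplex $\Delta$ [17, proof of Prop. 0.16]. It extends the deformation to maps $H_\tau:D\to P$ with $H_\tau(D_j)\subset P_j$ for $j<J$.

The endpoint maps of the $H_\tau$ are allowed. Moreover, $H_1$ is the constant path on $D_J$. Running the paths $H_1(y)$ backwards therefore completes an allowed homotopy from $s$ to $o$. ∎

### 2.3 The CLF-CBF Controller

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad n\ge2,\tag{1}$$
with the origin as target.

**Assumption 1 (Plant).** We have $f(x)=Ax+B\varphi(x)$ and $g(x)=BR(x)$, where $(A,B)$ is stabilizable and $B$ has rank $m\ge1$. The maps $\varphi$ and $R$ are smooth, $|\varphi(x)|\le C|x|$, and the $m\times m$ matrices $R(x)$ and $R(x)^{-1}$ are bounded.

This includes stabilizable linear plants, and driftless plants for which $g$ and $g^{-1}$ are bounded.

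**Assumption 2 (Obstacles).** The barriers $h_1,\dots,h_N$, $N\ge1$, are smooth, with $cI\le\nabla^2h_i\le CI$. The obstacles $\mathcal O_i=\{h_i\le0\}$ have nonempty interiors, are pairwise disjoint, and do not contain the origin. Each $h_i$ is a *strict CBF*:
$$h_i(x)=0,\quad L_gh_i(x)=0\quad\Longrightarrow\quad L_fh_i(x)>0.\tag{2}$$

The safe set is $\mathcal C=\bigcap_i\{h_i\ge0\}$. The non-strict form of (2) is necessary for the QP below to be feasible, and the strict form is also assumed in [7].

The space of *rest points* is $\mathcal E=\{x:Ax\in\operatorname{Im}B\}$. These are the states that some input holds still. The normal form below shows that $\dim\mathcal E=m$.

**Assumption 3 (Access).** Either $m\ge2$, or $m=1$ and one of the two half-lines of $\mathcal E$ meets no obstacle.

By convexity, Assumption 3 always holds when $N=1$.

**Definition 1 (CLF).** A CLF is a continuous, proper, positive definite function $V$ on $\mathbb R^n$, smooth outside the origin, such that $\inf_u(L_fV+L_gVu)<0$ for all $x\ne0$.

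For constants $p,\gamma,\alpha>0$, the controller $u^\star(x)$ is defined by
$$
\begin{aligned}
\min_{u,\delta}\quad&\tfrac12|u-u_{\rm nom}(x)|^2+\tfrac12p\delta^2\\
\text{s.t.}\quad&L_fV+L_gVu+\gamma V\le\delta,\\
&L_fh_i+L_gh_iu\ge-\alpha h_i,\qquad i=1,\dots,N,
\end{aligned}\tag{3}
$$
and $u^\star(0)=0$. As in [5], this form covers several controllers. The choice $u_{\rm nom}=0$ gives the QP of [1,4], and a stabilizing $u_{\rm nom}$ gives that of [3]. By $p=0$ we mean the safety filter, in which $\delta$ and the CLF constraint are deleted.

### 2.4 Normal Form and Obstacle Geometry

Let $k=n-m$, and choose linear coordinates $(y,v)\in\mathbb R^k\times\mathbb R^m$ with $\operatorname{Im}B=\{y=0\}$. Then $\dot y=A_{11}y+A_{12}v$, and $(A_{11},A_{12})$ is stabilizable. Choose $F$ so that $Z=A_{11}+A_{12}F$ is Hurwitz, and put $\eta=v-Fy$ and $L=-Z^{-1}A_{12}$.

There is a smooth feedback $u_0$ with $|u_0(x)|\le C|x|$ such that $u=u_0(x)+w$ gives
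$$\dot y=Z(y-L\eta),\qquad\dot\eta=R(x)w.\tag{4}$$
Constant invertible factors are absorbed into $R$. We write (4) as $\dot x=A_0x+g(x)w$. Thus $\mathcal E=\{y=L\eta\}=\ker A_0$. For a function $W$, the symbol $\dot W(w)$ denotes its derivative along (4) under the input $w$.

Let $\pi(y,\eta)=y$. We call the sets $\{y=\text{const}\}$ *fibres*, and their intersections with an obstacle *slices*.

Fix $\varepsilon_0>0$ so small that the sets $\{h_i\le3\varepsilon_0\}$ are disjoint and miss the origin, and, when $m=1$, the free half-line. We also require that $L_gh_i=0$ implies $L_fh_i>0$ on $\{0\le h_i\le3\varepsilon_0\}$. Each set $K=\{h_i\le s\}$ with $0\le s\le3\varepsilon_0$ then has the following property:
$$\phi\cdot Z(y-L\eta)>0\quad\text{whenever }\phi\ne0\text{ and }(y,\eta)\text{ maximizes }\phi\cdot y\text{ on }K.\tag{5}$$

Let $Q$ be the positive definite quadratic form with $\nabla Q(z)\cdot Zz=-|z|^2$. If $k\ge1$, then $L\ne0$. Otherwise (5) would fail, with $\phi=\nabla Q(y)$, at a point of $\mathcal O_1$ that maximizes $Q(y)$.

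By separate linear changes of $y$ and $\eta$, we may therefore arrange that $y_1=\eta_1$ on $\mathcal E$ when $k\ge1$. When $m=1$, we also arrange that the free half-line is $\mathcal E\cap\{\eta\le0\}$.

**Definition 2 (Ridge).** The *ridge* $\Sigma_i$ is the set of points of $\partial\mathcal O_i$ at which $\partial_\eta h_i$ is a positive multiple of $b_1$.

By strong convexity, $\Sigma_i$ is the graph of a smooth map $\hat\eta_i$ over the interior of $\pi(\mathcal O_i)$. The point $\hat\eta_i(y)$ maximizes $\eta_1$ on the slice over $y$.

**Lemma 2.** Each ridge $\Sigma_i$ contains a rest point $e_i$.

**Proof.** This is trivial if $k=0$. Otherwise, the slices shrink to points at the boundary of the convex body $\pi(\mathcal O_i)$, so $\hat\eta_i$ extends continuously to this boundary. By (5), the field $y\mapsto Z(y-L\hat\eta_i(y))$ points strictly outward there. Brouwer's theorem gives a zero in the interior. ∎

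## 3 Existence of CLFs with Prescribed Shape near the Obstacles

Assumptions 1–3 hold throughout this section. The construction uses the fact that the CLF condition holds automatically wherever $\partial_\eta V\ne0$. On such a region, $V$ may be composed with any diffeomorphism that preserves each fibre. We arrange for this region to contain all the obstacles, by letting the sublevel sets reach the origin along a thin path of rest points.

Put $\mathcal O_i'=\{h_i\le2\varepsilon_0\}$.

**Lemma 3 (Approach Path).** There is a compactly supported, piecewise linear map $\omega:\mathbb R\to\mathbb R^{m-1}$ with $\omega(0)=0$ such that, for $a(t)=(t,\omega(t))$, the set
$$\Gamma=\{(La(t),a(t)):t\le0\}\subset\mathcal E$$
misses every $\mathcal O_i'$.

**Proof.** For $m=1$, take the free half-line. For $m\ge2$, work in the plane of $\mathcal E$ with coordinates $(\eta_1,\eta_2)$. It cuts the sets $\{h_i\le3\varepsilon_0\}$ in disjoint, strictly convex sets.

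Start at the origin and move in the direction $-b_1$. On meeting one of these sets, follow its boundary with $\eta_1$ decreasing, up to its point of least $\eta_1$. Then resume the direction $-b_1$. Each set is met at most once. Once $\eta_1$ is smaller than on all of them, return to the axis $\eta_2=0$.

The coordinate $\eta_1$ decreases strictly along this path, so the path is the graph of a continuous function. It stays at a positive distance from the $\mathcal O_i'$. A piecewise linear approximation proves the claim. ∎

**Lemma 4 (Order for One Input).** Let $m=1$. Let $K$ be a compact convex set that satisfies (5) and does not contain the origin. If $K$ contains the points $(0,\eta_0)$ and $(L\theta,\theta)$, then $(-1)^k\eta_0\theta>0$.

**Proof.** Some linear functional is positive on $K$, and it does not vanish at $(0,\eta_0)$. After scaling, we obtain a functional $\sigma=\eta-v\cdot y$ that has the sign of $\eta_0$ on all of $K$. With $M=Z(I-Lv^{\mathsf T})$,
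$$Z(y-L\eta)=My-\sigma ZL.$$

Suppose that $M$ has a real eigenvalue $\lambda\le0$, with left eigenvector $\phi$. Choose the sign of $\phi$ so that $\sigma\,\phi\cdot ZL\ge0$ on $K$. At a maximizer of $\phi\cdot y$ on $K$ we have $\phi\cdot y\ge0$, because $(0,\eta_0)\in K$. Hence $\phi\cdot Z(y-L\eta)\le0$ there, contrary to (5).

It follows that $0<\det M=(1-v\cdot L)\det Z$. Since $Z$ is Hurwitz, $1-v\cdot L$ has the sign $(-1)^k$. Finally, $\sigma(L\theta,\theta)=\theta(1-v\cdot L)$. ∎

Let $s_i(y)$ be the minimizer of $h_i(y,\cdot)$, which is smooth in $y$. Choose convex polytopes $D_i$ with
$$\pi(\{h_i\le\varepsilon_0\})\subset D_i\subset\pi(\mathcal O_i').$$
The graph of $s_i$ over $D_i$ lies in $\mathcal O_i'$.

**Lemma 5 (Untangling).** There are smooth homotopies $s_i^\tau:D_i\to\mathbb R^m$, $\tau\in[0,1]$, such that $s_i^0=s_i$ and the first component of each $s_i^1$ is constant. For every $\tau$, their graphs are disjoint from each other and from $\Gamma$.

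**Proof.** Disjointness is stable under uniformly small perturbations. It is therefore enough to find continuous homotopies, which can be approximated by polynomials and corrected linearly in $\tau$ at the endpoints. There is nothing to prove if $k=0$.

**Case 1: $m=1$.** Write $e_i=(L\theta_i,\theta_i)$. The numbers $\theta_i$ are positive and distinct. Property (5) passes to the Minkowski differences $\mathcal O_i'-\mathcal O_j'$, and to translates of $\mathcal O_i'$ by rest points. Lemma 4 therefore gives
$$(-1)^k\big(s_i(y)-s_j(y)\big)(\theta_i-\theta_j)>0\quad\text{for }y\in D_i\cap D_j,\ i\ne j,$$
$$(-1)^k\big(s_i(Lt)-t\big)>0\quad\text{for }t\le0,\ Lt\in D_i.$$
For large $T$, the constants $(-1)^kT\theta_i$ satisfy the same inequalities. Interpolate linearly to them.

**Case 2: $m\ge2$.** Use the fibre coordinate $v=\eta-a(y_1)$. Then $\Gamma=\pi(\Gamma)\times\{0\}$, and $\pi(\Gamma)$ is an embedded polygonal ray. We move the graphs in turn to the constants $v=ib_2$.

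Suppose that this has been done for all $j<i$. The current $i$-th map avoids $jb_2$ on $D_j\cap D_i$ for $1\le j<i$, and it avoids $0$ on $\pi(\Gamma)\cap D_i$. Any intersection of these subsets of $D_i$ is a convex polytope or a finite union of disjoint arcs and points. Triangulate $D_i$ so that they are subcomplexes.

Take $Y=\mathbb R^m$, $o=ib_2$ and $Y_j=\mathbb R^m\setminus\{jb_2\}$ for $0\le j<i$. Hypothesis (a) of Lemma 1 holds because $m\ge2$. Hypothesis (b) holds with
$$\rho^j_\tau(v)=v-\tau\,(1-2|v_2-j|)_+\,(v_1+1)_+\,b_1.$$
Lemma 1 thus deforms the $i$-th map to $ib_2$ without meeting $\Gamma$ or the earlier graphs.

After a small initial perturbation, we may take this deformation to be polynomial in $(y,\tau)$. Multiply its velocity by a compactly supported cutoff that equals one on its track and vanishes on $\Gamma$ and the earlier graphs. The result is a time-dependent vector field tangent to the fibres. Let its flow carry the later graphs. All the graphs then remain disjoint, which completes the step.

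At the end, the $i$-th graph is $\eta=a(y_1)+ib_2$. The coordinate $\eta_2$ alone separates these graphs from each other and from $\Gamma$. Their first components can therefore be deformed linearly to zero. ∎

We can now construct the CLF. The variable $z$ in the proof is the one used in forwarding designs [15]. Transporting a potential by a diffeomorphism goes back to [12]; here the diffeomorphism must preserve the fibres.

**Theorem 1 (CLFs with Prescribed Shape).** Let Assumptions 1–3 hold, and let $\psi_1,\dots,\psi_N:\mathbb R^k\to\mathbb R$ be arbitrary smooth functions. There are a smooth function $W$ and constants $\varepsilon,\nu_0>0$ such that:

(i) $c|x|^2\le W\le C|x|^2$ and $|\nabla W|\le C|x|$ on $\mathbb R^n$;

(ii) $\dot W(-\nu g^{\mathsf T}\nabla W)\le-c|x|^2$ on $\mathbb R^n$ for all $\nu\ge\nu_0$;

(iii) $W-\varepsilon(\eta_1+\psi_i(y))$ is constant on a neighbourhood of $\mathcal O_i$, for each $i$.

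**Proof. Step 1: a fibre-preserving diffeomorphism.** On each set $\{h_i\le\varepsilon_0\}$, first contract the slices toward $s_i(y)$, down to the ratio $\varepsilon$. Then continue with the embeddings
$$(y,\eta)\mapsto\Big(y,\ s_i^\tau(y)+\varepsilon\big(\eta-s_i(y)\big)+\tau\varepsilon\big(b_1\cdot s_i(y)+\psi_i(y)\big)b_1\Big),\qquad0\le\tau\le1.$$
By Lemma 5, for small $\varepsilon$ the images stay disjoint and miss $\Gamma$.

The velocity of this isotopy is tangent to the fibres. Cut it off outside a neighbourhood of the moving obstacles and integrate it, as in the isotopy extension theorem [18, Ch. 8]. This gives a diffeomorphism $\Phi$ that preserves every fibre and has compact support disjoint from $\Gamma$.

The function $U=\eta_1\circ\Phi$ satisfies $\partial_\eta U\ne0$ everywhere. It equals $\eta_1$ outside the support of $\Phi$, and it equals $\varepsilon(\eta_1+\psi_i)$ plus a constant near $\mathcal O_i$.

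**Step 2: definition of $W$.** Choose a compact set $K$, disjoint from $\Gamma$, whose interior contains the obstacles and the support of $\Phi$. Replace $\omega$ by a smooth, compactly supported approximation with $\omega(0)=0$, so that $\Gamma$ still misses $K$. Write $\eta=(t,\eta')$ and define
$$z=y-L\eta,\qquad\rho=|\eta'-\omega(t)|^2+Q(z),\qquad W_0=t^2+\rho.$$
Then $\Gamma=\{t\le0,\ \rho=0\}$. Hence $\max(t,\rho)\ge2\varepsilon_1$ on $K$ for some $\varepsilon_1>0$.

Choose the following smooth functions.

- Let $\beta$ be nonincreasing, equal to one on $(-\infty,\varepsilon_1/2]$ and to zero on $[\varepsilon_1,\infty)$. Then $\zeta=1-\beta(t)\beta(\rho)$ vanishes near $\Gamma$ and equals one near $K$.
- Let $\vartheta\ge1$ be nondecreasing, with $\vartheta'$ compactly supported and equal to one on an interval containing $\eta_1(K)=U(K)$.
- Let $\chi:\mathbb R^n\to[0,1]$ vanish near the obstacles and equal one outside $K$.

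For small $\delta_0>0$, set
$$W=\delta_0\,\chi\,W_0+\zeta\,\vartheta(U).\tag{6}$$
Property (iii) is immediate. The function $W_0$ satisfies the bounds in (i). The difference $W-\delta_0W_0$ vanishes near the origin, is bounded, and has a bounded gradient. Since $W>0$ outside the origin, (i) follows.

**Step 3: the CLF condition.** On $K$ we have $\partial_\eta W=\partial_\eta U+O(\delta_0)$, which is nonzero for small $\delta_0$.

Outside $K$, we have $W=F(t,\rho)$ with $F=\delta_0(t^2+\rho)+\zeta\vartheta(t)$, and $F_\rho\ge\delta_0$. Under $w=0$, the variable $\eta$ is constant and $\dot z=Zz$. Hence
$$\dot W(0)=-F_\rho|z|^2\le-\delta_0|z|^2.\tag{7}$$

Suppose that $z=0$ and $\partial_\eta W=0$ at a point outside $K$. The derivative in $\eta'$ gives $\eta'=\omega(t)$, so $\rho=0$. The derivative in $t$ then gives $F_t(t,0)=0$. But $F_t(t,0)=2\delta_0t$ for $t\le0$, and $F_t(t,0)\ge2\delta_0t$ for $t>0$. The point is therefore the origin.

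We have shown that $\partial_\eta W=0$ and $x\ne0$ imply $\dot W(0)<0$. Since
$$\dot W(-\nu g^{\mathsf T}\nabla W)=\dot W(0)-\nu|R^{\mathsf T}\partial_\eta W|^2,$$
property (ii) holds on any compact subset of $\mathbb R^n\setminus\{0\}$ once $\nu$ is large.

Finally,
$$\partial_{\eta'}W_0=2(\eta'-\omega)+O(|z|),\qquad\partial_tW_0=2t+O(|\eta'-\omega|+|z|).$$
Thus $|z|+|\partial_\eta W_0|\ge c|x|$. Together with (7) and the properties of $W-\delta_0W_0$, this proves (ii) for small and for large $|x|$, whenever $\nu\ge1$. ∎

## 4 Global CLF Compatibility

**Definition 3 (Global Compatibility).** The CLF in (3) is *globally compatible* if the following hold:

- the QP is feasible on $\mathcal C$;
- closed-loop solutions starting in $\mathcal C$ are unique and remain in $\mathcal C$ for all positive times;
- the origin is exponentially stable and attracts all of $\mathcal C$ except a set of Lebesgue measure zero.

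Global compatibility implies compatibility in the sense of [4], with all the barriers imposed at once. Indeed, a second stable equilibrium would keep an open set of states away from the origin. Attracting limit cycles are excluded for the same reason.

**Lemma 6 (Well-Posedness).** Let Assumptions 1 and 2 hold, let $V$ be a CLF, and let $u_{\rm nom}$ be smooth. Suppose that:

(a) the solution of (3) without CBF constraints satisfies $|u|\le C|x|$;

(b) for some $\alpha_1$, each $x\in\mathcal C$ admits an input with $\dot h_i\ge-\alpha_1h_i$ for all $i$, and these inputs are bounded on bounded sets.

Then, for all large $\alpha$, the controller $u^\star$ is defined and locally Lipschitz on a neighbourhood of $\mathcal C\setminus\{0\}$. No CBF constraint is active near the origin, solutions are unique, and $\mathcal C$ is forward invariant.

**Proof.** On $\{h_i\ge\varepsilon_0\}$ we have $h_i\ge c(1+|x|^2)$, and everywhere $|\nabla h_i|\le C(1+|x|)$. So, for large $\alpha$, the solution in (a) satisfies all CBF constraints strictly outside the collars $\{0\le h_i\le\varepsilon_0\}$.

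In the $i$-th collar, solve (3) with only the $i$-th CBF constraint. Comparison with the input in (b) bounds the solution uniformly in $\alpha\ge\alpha_1$. For large $\alpha$, it therefore satisfies the other CBF constraints strictly.

Thus at most one CBF constraint is active. If the $i$-th is active, then $L_gh_i\ne0$, since otherwise $\dot h_i>0$ by the choice of $\varepsilon_0$. The active constraints consequently have independent gradients in $(u,\delta)$. A strongly convex QP with smooth data and this property has a locally Lipschitz solution and locally Lipschitz multipliers [19].

Uniqueness at the origin follows from (a), and invariance follows from $\dot h_i\ge-\alpha h_i$. ∎

Where every active constraint has a positive multiplier, the active set is locally constant and $u^\star$ is smooth.

### 4.1 Quadratic Barriers

For an ellipsoid, the appropriate local shape is linear. It is the functional that supports the obstacle at a rest point.

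**Lemma 7.** Let $h=\frac12\big((x-x_c)^{\mathsf T}H(x-x_c)-1\big)$, with $H>0$, satisfy (2). Let $e$ be a rest point with $h(e)=0$, and put $\ell(x)=\nabla h(e)\cdot x$. For every $x$ with $0\le h(x)\le1$ there is an input $w$ such that
$$|w|\le C|x-e|,\qquad\dot\ell(w)\le-c|x-e|^2,\qquad\dot h(w)\ge-Ch.$$

**Proof.** In this proof, inner products and norms of state vectors are those defined by $H$. Let $\Pi$ be the orthogonal projection onto $\operatorname{Im}B$. Put $\xi=x-x_c$ and $\xi_e=e-x_c$, so that $\dot h=\langle\xi,\dot x\rangle$ and $\dot\ell=\langle\xi_e,\dot x\rangle$. Since $A_0e=0$, condition (2) gives $\Pi\xi_e\ne0$.

For a unit vector $q$ with $\Pi q=0$, condition (2) at $x_c\pm q$ gives $\langle q,A_0q\rangle>|\langle q,A_0x_c\rangle|$. By compactness and homogeneity,
$$\langle q,A_0q\rangle-|q|\,|\langle q,A_0x_c\rangle|+C|\Pi q|^2\ge c|q|^2\qquad\text{for all }q.\tag{8}$$

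First let $|\xi|=1$. For $\sigma\ge0$, put $q=\xi_e-\sigma\xi$. Using $A_0e=0$, we find
$$\sigma A_0x=(\sigma-1)A_0x_c-A_0q,\qquad|q|^2=(\sigma-1)^2+\sigma|x-e|^2.$$
In particular $|\sigma-1|\le|q|$, and (8) yields
$$\sigma\langle q,A_0x\rangle\le C|\Pi q|^2-c\,\sigma|x-e|^2.$$
Let $\sigma_0=|\Pi\xi_e|/2$. For $\sigma\ge\sigma_0$, divide this inequality by $\sigma$. For $\sigma\le\sigma_0$, note that $|\Pi q|\ge\sigma_0$ and that $q$ is bounded. In both cases, a large constant $M$ gives
$$\langle q,A_0x\rangle-M|\Pi q|^2\le-c|x-e|^2\qquad\text{for all }\sigma\ge0.\tag{9}$$

The left side of (9) is the Lagrange dual function of the convex QP
$$\min_{v\in\operatorname{Im}B}\ \langle\xi_e,A_0x+v\rangle+\frac{|v|^2}{4M}\quad\text{subject to}\quad\langle\xi,A_0x+v\rangle\ge0.$$
This QP is feasible by (2). By strong duality, its minimizer gives a velocity $\dot x=A_0x+v$ with
$$\dot h\ge0,\qquad\dot\ell+|v|^2/(4M)\le-c|x-e|^2.$$
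Moreover,
$$|v|^2/(4M)\le\langle\xi-\xi_e,\dot x\rangle\le|x-e|\,\big(C|x-e|+|v|\big),$$
so $|v|\le C|x-e|$. This proves the lemma when $h=0$.

Now consider $x'=x+s\xi$ with $0\le s\le1$, and use $v'=v-M's\,\Pi\xi_e$. The velocity changes by $s(A_0\xi-M'\Pi\xi_e)$. For large $M'$, we obtain $\dot\ell\le-c|x-e|^2-s$ and $\dot h\ge-Cs$. The three estimates follow, because $h(x')\ge s$ and $|x'-e|$ is comparable to $|x-e|+s$. ∎

**Theorem 2 (Quadratic Barriers).** Let Assumptions 1–3 hold with quadratic barriers, and let $p,\gamma>0$ be given. There is a design of each of the following two types.

**(A)** The CLF $V$ is smooth, and $u_{\rm nom}$ is a smooth, globally stabilizing feedback under which $\dot V\le-\gamma V$. Here $p=0$ is also allowed.

**(B)** We have $u_{\rm nom}=0$, and the CLF is $V=(2\overline V/\gamma)^{1/2}$ for a smooth function $\overline V$.

For each design and all sufficiently large $\alpha$:

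(i) $V$ is globally compatible, and every trajectory in $\mathcal C$ converges to an equilibrium;

(ii) the equilibria are the origin and one point $e_i\in\partial\mathcal O_i$ for each $i$;

(iii) the Jacobian at $e_i$ has the eigenvalue $-\alpha$, and its other $n-1$ eigenvalues have positive real parts;

(iv) the states of $\mathcal C$ that do not converge to the origin are the points $e_i$ and one orbit converging to each of them.

In (B), $\overline V$ is the transformed CLF of [4]. As in that paper, $V$ itself is not differentiable at the origin.

**Proof. Step 1: comparison inputs.** Scaling a barrier does not change (3), so we may assume that each $h_i$ has the form used in Lemma 7. Take $e_i$ from Lemma 2, and put $\ell_i(x)=\nabla h_i(e_i)\cdot x$. Since $e_i\in\Sigma_i$, this function is a positive multiple of $\eta_1+\psi_i(y)$ for a linear $\psi_i$. Apply Theorem 1 to these $\psi_i$.

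Let $d(x)$ be the distance from $x$ to $\{0,e_1,\dots,e_N\}$. There is a constant $\alpha_1$ such that every $x\in\mathcal C$ admits an input $\hat w$ with
$$|\hat w|\le Cd,\qquad\dot W(\hat w)\le-cd^2,\qquad\dot h_i(\hat w)\ge-\alpha_1h_i\quad\text{for all }i.\tag{10}$$
Indeed, use Lemma 7 in a thin collar of each obstacle, and $\hat w=-\nu_0g^{\mathsf T}\nabla W$ elsewhere. Outside its own collar, each barrier satisfies $|\dot h_i(\hat w)|\le C(1+|x|^2)\le Ch_i$.

Write $w^\star=u^\star-u_0$. Steps 2 and 3 show that, for $\alpha\ge\alpha_1$,
$$\dot W(w^\star)\le-cd^2\quad\text{on }\mathcal C.\tag{11}$$

**Step 2: design (A).** Take $u_{\rm nom}=u_0-\nu g^{\mathsf T}\nabla W$ with $\nu\ge\nu_0$, and $V=W^r$. By Theorem 1, a large integer $r$ gives $\dot V\le-\gamma V$ under $u_{\rm nom}$. The solution without CBF constraints is then $u_{\rm nom}$, so Lemma 6 applies.

After eliminating $\delta$, the cost equals, up to a term independent of $w$,
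$$J(w)=\tfrac12|w|^2+\nu\dot W(w)+\tfrac p2\big(rW^{r-1}\dot W(w)+\gamma V\big)_+^2.\tag{12}$$
The last term is nondecreasing in $\dot W$. Hence $J(w^\star)\le J(\hat w)$ implies
$$\dot W(w^\star)\le\dot W(\hat w)+|\hat w|^2/(2\nu).$$
For large $\nu$, this gives (11).

**Step 3: design (B).** Choose a smooth function $\Xi$ with compact support in $\mathbb R^n\setminus\{0\}$. Near each $e_i$, let it be the linear function of $\eta$ with $g(e_i)^{\mathsf T}\nabla\Xi=u_0(e_i)$. Then, for all $x$ and $w$,
$$|u_0\cdot w-\dot\Xi(w)|\le Cd\,(d+|w|).\tag{13}$$
Near $e_i$ this follows from the choice of $\Xi$, and near the origin from $|u_0|\le C|x|$. Elsewhere it follows from $d\ge c(1+|x|)$.

Set $p\overline V=\kappa W-\Xi$. For large $\kappa$, Theorem 1 shows that $V$ is a CLF with $V\le C|x|$ and a bounded gradient. Comparison with $u=0$ gives hypothesis (a) of Lemma 6.

Put
$$\Lambda=2\gamma p\overline V\ge c\kappa|x|^2,\qquad\Theta(X)=\frac{(X+\Lambda)_+^2-\Lambda^2}{2\Lambda}.$$
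For $x\ne0$, the cost equals, up to a term independent of $w$,
$$J(w)=\tfrac12|w|^2+u_0\cdot w+\Theta\big(\kappa\dot W(w)-\dot\Xi(w)\big).\tag{14}$$
Since $\Theta(X)\ge X$, inequality (13) gives $J(w^\star)\ge\kappa\dot W(w^\star)-Cd^2$.

For an upper bound, put $X=\kappa\dot W(\hat w)\le0$, $b=\dot\Xi(\hat w)$ and $S=\min(|X|,\Lambda)$. Then $S\ge c\kappa d^2$, $\Theta(X)\le-S/2$ and $1-\Theta'(X)=S/\Lambda$. The derivative $\Theta'$ is Lipschitz with constant $1/\Lambda$. Therefore
$$J(\hat w)\le Cd^2+b+\Theta(X-b)\le Cd^2-S\Big(\frac12-\frac{|b|}\Lambda\Big)+\frac{b^2}{2\Lambda}.$$
The number $b$ vanishes outside the support of $\Xi$. On that support, $d$ is bounded, $|b|\le Cd$ and $\Lambda\ge c\kappa$. For large $\kappa$, it follows that $J(\hat w)\le(C-c\kappa)d^2$. Comparing the two bounds proves (11).

**Step 4: the phase portrait.** By (11), the origin is exponentially stable, and every trajectory in $\mathcal C$ is bounded. By LaSalle's principle, it converges to one of the points $0,e_1,\dots,e_N$.

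At $e_i$, the input $w=0$ gives $\dot x=0$. The gradient of (12) or (14) at $w=0$ is a positive multiple of $g^{\mathsf T}\nabla W$, and hence of $g^{\mathsf T}\nabla h_i$. Thus $w=0$ is optimal, with a positive CBF multiplier. When $p>0$, the CLF multiplier is $p\gamma V>0$. So $e_i$ is an equilibrium, the closed loop is smooth near it, and $\dot h_i=-\alpha h_i$ there. This proves (ii) and gives the eigenvalue $-\alpha$.

The boundary $\partial\mathcal O_i$ is locally invariant. With $H_i=\nabla^2h_i$, we have on this boundary
$$W(e_i)-W(x)=c_i\,(x-e_i)^{\mathsf T}H_i(x-e_i),\qquad c_i>0.$$
By (11), the restriction $T_i$ of the Jacobian to the tangent space satisfies $v^{\mathsf T}H_iT_iv\ge c|v|^2$. Its eigenvalues therefore have positive real parts, which proves (iii).

The local stable manifold of $e_i$ is a curve transverse to $\partial\mathcal O_i$, and exactly one of its two branches lies in $\mathcal C$. Uniqueness of solutions gives (iv). Finitely many orbits have measure zero because $n\ge2$, and (i) follows. ∎

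**Remark 1.** The exceptional set in (iv) has the least possible dimension, by the usual topological obstruction [12]. Under any locally Lipschitz safe feedback that stabilizes the origin, each hypersurface $\{h_i=s\}$ with $0\le s\le\varepsilon_0$ contains a state that does not converge to the origin. Otherwise the flow would contract this hypersurface to a point inside $\mathcal C$.

**Example 1.** Consider $\dot x_1=x_2$, $\dot x_2=u$, with
$$2h=(x_1-2)^2-(x_1-2)x_2+x_2^2-1.$$
Where $L_gh=0$, we have $L_fh=\frac38(x_1-2)^2$, so (2) holds. We may take $y=x_1$ and $\eta=x_1+x_2$. The rest point on the ridge is $e=(1,0)$, and $\ell=\frac12x_2-x_1$. Thus $W$ decreases along the $x_1$-axis as one crosses the obstacle moving away from the target. No convex CLF has this shape, so it lies outside the quadratic family searched in [4].

### 4.2 Strongly Convex Barriers

Lemma 7 uses the ellipsoidal shape. For a general convex obstacle, we instead make $W$ constant on most of the ridge. A second input then makes the ridge repel almost all nearby states.

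**Theorem 3 (Strongly Convex Barriers).** Let Assumptions 1 and 2 hold with $m\ge2$, and let $p\ge0$ and $\gamma>0$ be given. There is a design of type (A) such that $V$ is globally compatible for all sufficiently large $\alpha$.

**Proof.** We omit the index $i$ when working near one obstacle.

**Step 1: the local shape.** Let $\varrho(y)=\min_\eta h(y,\eta)$. For $\varrho(y)<0$, put $T(y)=b_1\cdot\hat\eta(y)$ and $\phi=\eta_1-T(y)$. On $\partial\mathcal O$, the function $\phi$ attains its maximum, zero, along $\Sigma$. Hence
$$\nabla\phi=\sigma\nabla h\quad\text{on }\Sigma,\qquad\sigma=|\partial_\eta h|^{-1}.\tag{15}$$
In particular, $\dot T=-\sigma\,\partial_yh\cdot\dot y$ on $\Sigma$.

At the points of $\mathcal O$ with $\varrho=0$, condition (2) gives $\dot\varrho=\partial_yh\cdot\dot y>0$. By compactness, there is $\varepsilon_2>0$ such that $\dot\varrho>0$ and $\dot T<0$ at all ridge points with $\varrho\ge-2\varepsilon_2$. Neither derivative depends on the input.

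Choose a smooth nondecreasing function $\beta$ that vanishes exactly on $(-\infty,-2\varepsilon_2]$ and equals one on $[-\varepsilon_2,\infty)$. With $M>\sup T$, put
$$G=\beta(\varrho)(M-T),\qquad\psi=-T-G.$$
The function $\psi$ extends smoothly to $\mathbb R^k$ by the constant $-M$. We have
$$\dot G=\beta'(\varrho)\,\dot\varrho\,(M-T)-\beta(\varrho)\,\dot T.$$
This is nonnegative near every ridge point. It is positive at the ridge points outside the compact set $\Sigma^0=\Sigma\cap\{\varrho\le-2\varepsilon_2\}$, and it vanishes on $\Sigma^0$.

Apply Theorem 1 to these functions $\psi$. Near the ridge,
$$\dot W=\varepsilon(\dot\phi-\dot G).\tag{16}$$

**Step 2: a smooth comparison feedback.** We claim that each point of $\partial\mathcal O$ has a neighbourhood with a smooth feedback that gives $\dot h\ge0$ and $\dot W\le0$ on $\partial\mathcal O$.

At a point outside $\Sigma$, both inequalities can be met strictly, so a constant input suffices. Indeed, $\partial_\eta W=\varepsilon b_1$. Either $\partial_\eta h=0$ and (2) applies, or $\partial_\eta h$ is nonzero and not a positive multiple of $b_1$.

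Near a point of $\Sigma$, let $P$ be the orthogonal projection onto $(\partial_\eta h)^\perp$, and prescribe
$$\dot\eta=-\frac{\partial_yh\cdot\dot y}{|\partial_\eta h|^2}\,\partial_\eta h+P\big(D\hat\eta(y)\,\dot y-M'b_1\big).$$
Then $\dot h=0$. For $M'=0$, this field is tangent to $\Sigma$. Since $\phi|_{\partial\mathcal O}$ vanishes to second order on $\Sigma$, it then gives $\dot\phi\le C\operatorname{dist}(x,\Sigma)^2$. The term containing $M'$ adds $-M'|Pb_1|^2$, and strong convexity gives $|Pb_1|\ge c\operatorname{dist}(x,\Sigma)$ locally. For large $M'$ we obtain $\dot\phi\le0$, and (16) proves the claim.

Patch these feedbacks by a partition of unity. In a thin safe collar, the result satisfies $\dot W\le Ch$ and $\dot h\ge-Ch$. Subtracting a large multiple of $h\,g^{\mathsf T}\nabla W$ restores $\dot W\le0$. Away from the boundary, interpolate to $-\nu_0g^{\mathsf T}\nabla W$. We obtain a smooth feedback $\hat w$ on $\mathbb R^n$ with
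$$\dot W(\hat w)\le0,\qquad\dot h_i(\hat w)\ge-\alpha_1h_i\quad\text{on }\mathcal C.\tag{17}$$
It equals $-\nu_0g^{\mathsf T}\nabla W$ outside a compact set on which $g^{\mathsf T}\nabla W\ne0$.

**Step 3: limit sets.** Take $u_{\rm nom}=u_0+\hat w-\nu g^{\mathsf T}\nabla W$. For large $\nu$, it gives $\dot W\le-c|x|^2$ on $\mathbb R^n$. Choose $V=W^r$ as in Theorem 2, and take $\alpha>\alpha_1$ large enough for Lemma 6.

The cost is (12) with $|w|^2$ replaced by $|w-\hat w|^2$. Comparison with $\hat w$ shows that $\dot W(w^\star)\le0$, with equality only if $w^\star=\hat w$.

Suppose that equality holds at $x\ne0$. Then $g^{\mathsf T}\nabla W\ne0$, since $W$ is a CLF. The gradient of the cost at $\hat w$ is a positive multiple of this vector, so some CBF constraint has a positive multiplier. Because $\alpha>\alpha_1$, the corresponding barrier vanishes at $x$. The optimality conditions now give $x\in\Sigma$ and $\dot h=0$. By (15) and (16), $\dot G=0$, and hence $x\in\Sigma^0$.

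By LaSalle's principle, each trajectory converges to the origin or approaches one of the sets $\Sigma_i^0$. The origin is exponentially stable, because $u^\star=u_{\rm nom}$ near it.

**Step 4: the ridges attract a null set.** On $\Sigma^0$, we have $\dot W(w)=\varepsilon\sigma\dot h(w)$ for every $w$. By (17), both sides vanish at $\hat w$. Thus $\hat w$ is optimal there, with positive multipliers. Near $\Sigma^0$, the closed-loop field $f_{cl}$ is therefore smooth and satisfies $\dot h=-\alpha h$.

The optimality conditions read
$$w^\star=\hat w-\mu\,g^{\mathsf T}\nabla W+\lambda\,g^{\mathsf T}\nabla h,$$
where $\mu\ge\nu$ is smooth. On $\partial\mathcal O$, eliminate $\lambda$ using $\dot h=0$. This gives
$$f_{cl}=X-\mu Y,\qquad Y=gP_h\,g^{\mathsf T}\nabla W,$$
where $P_h$ is the orthogonal projection onto $(g^{\mathsf T}\nabla h)^\perp$. The fields $X$ and $Y$ are tangent to $\partial\mathcal O$ and do not depend on $\nu$, $r$, $p$ or $\alpha$.

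The field $Y$ is tangent to the boundary of each slice. There it is the gradient of $\varepsilon\eta_1$ for the metric $|R^{-1}d\eta|^2$. It vanishes at the ridge point, which is a nondegenerate maximum on a manifold of dimension $m-1\ge1$. The trace of its linearization is thus at most $-c$ on the compact set $\Sigma^0$.

Give each level set of $h$ its surface measure divided by $|\nabla h|$. For large $\nu$, we have on $\Sigma^0$
$$\operatorname{div}f_{cl}+\alpha=\operatorname{div}_{\partial\mathcal O}(X-\mu Y)\ge c\nu-C\ge2.$$
Choose a compact neighbourhood $\mathcal U$ of $\Sigma^0$ on which $f_{cl}$ is smooth, $\dot h=-\alpha h$, and $\operatorname{div}f_{cl}+\alpha\ge1$.

Inside $\mathcal U$, the time-$t$ flow maps level sets of $h$ to level sets, and it multiplies their measure by at least $e^t$. The level sets meeting $\mathcal U$ have uniformly bounded measure. Hence the states whose forward orbits remain in $\mathcal U$ form a null set in each level. By the coarea formula, they form a null set in $\mathbb R^n$.

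Every trajectory approaching $\Sigma^0$ belongs to this null set at some integer time. The time maps of the flow are injective and locally bi-Lipschitz, so the corresponding initial states also form a null set. ∎

### 4.3 An Obstruction for Single-Input Systems

Assumption 3 cannot be dropped, even if the QP is replaced by another controller.

**Theorem 4.** Let Assumption 1 hold with $m=1$ and $(A,B)$ controllable. For every neighbourhood $\mathcal N$ of the origin, there are two quadratic barriers satisfying Assumption 2 with the following property. No trajectory of (1) that starts outside $\mathcal N$ and remains in $\mathcal C$ converges to the origin, whatever the input.

**Proof.** By controllability, there is a matrix $F$ such that $-(A+BF)$ is Hurwitz. A Lyapunov function for it defines an inner product in which
$$\langle q,A_0q\rangle\ge c|q|^2\qquad\text{for all }q\perp B.$$
Use this inner product, and let $e\in\mathcal E$ be a unit vector. Since $A_0e=0$, the vector $e$ is not orthogonal to $B$. Scale $B$ so that $\langle e,B\rangle=1$.

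For small $r>0$, take as obstacles the unit balls centred at $\pm(1+r^2)e$. They are disjoint and miss the origin. They satisfy (2) because their centres are rest points.

Write $x=v+sB$, with $s=\langle e,x\rangle$ and $v\perp e$. Also write $v=q+\tau e$ with $q\perp B$, so that $|v|\le|q|\le C|v|$. Since $\dot v\perp e$, every trajectory satisfies
$$\langle v,\dot v\rangle=\langle q,\dot v\rangle=\langle q,A_0q\rangle+s\langle q,A_0B\rangle\ge c|v|^2-C|s|\,|v|.\tag{18}$$

Safety implies $|s|\le\frac12|x|^2+r^2$. In the box $\{|v|\le r,\ |s|\le r\}$, safe states therefore satisfy $|s|\le Cr^2<r$. A safe trajectory could thus enter the box only through the face $|v|=r$. On that face, (18) gives $\langle v,\dot v\rangle\ge cr^2-Cr^3>0$, so entry is impossible. For small $r$, the box is a neighbourhood of the origin contained in $\mathcal N$. ∎

## 5 Conclusion

For stabilizable linear plants and disjoint, strongly convex obstacles with strict CBFs, two inputs suffice to answer the compatibility question of [4] affirmatively. One fixed CLF, a nominal feedback and a large barrier gain give convergence from almost every safe state. With quadratic barriers, the nominal feedback is unnecessary, and the only exceptions are one saddle and one orbit per obstacle. With one input, the result for quadratic barriers holds when a half-line of rest points is free, and it can fail for every controller otherwise.

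The construction needs the full obstacle map, and we give no bound on the complexity of the CLF or on the gains. Bounded inputs, small barrier gains and barriers of higher relative degree are not covered. It also remains open which single-input configurations with obstacles on both sides of the target admit a globally compatible CLF.
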